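# On the smallest covariance of a log-average periodogram for Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weakly correlated the bins of a log-average periodogram can be made by any fixed linear transform of $k$ observations. The process is stationary and Gaussian, with zero mean and an $\alpha$-Hölder spectral density bounded away from zero. Each of $T$ bins averages a fixed number $m$ of orthonormal components. If $k/T$ has a limit strictly between $m+p-1$ and $m+p$ for an integer $p\ge1$, the minimax order of the summed covariance per bin is $k^{-2\min(\alpha,2p)}$. We also find the transitions between these steps, for every $\alpha$ at the first step and for sufficiently smooth densities at the later ones.

## 1 Introduction

Let $y=(y_1,\dots,y_k)^\top$ be a sample from a real stationary Gaussian process with zero mean. A *transform* with $T$ bins of size $m$ is a deterministic matrix $U=(U_1,\dots,U_T)$ whose blocks $U_j\in\mathbb R^{k\times m}$ have orthonormal columns. Different blocks need not be orthogonal. The corresponding log-average periodogram is

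$$Y_j^*=\log\left(\frac1m\|U_j^\top y\|^2\right),\qquad j=1,\dots,T.\tag{1}$$

Klockmann and Krivobokova (2023) take for $U$ the discrete cosine transform (DCT I). Building on Ephraim and Roberts (2005), they approximate $\operatorname{Cov}(Y_j^*,Y_l^*)$ by a hypergeometric series. For a spectral density with Hölder exponent $\alpha\le1$, they obtain the order $\mathcal O[\log(k)^2k^{-2\alpha}]$ when $j\ne l$. They then use their formula to decorrelate the bins in the estimator of Klockmann and Krivobokova (2024).

We ask how much of this covariance is due to the choice of the DCT, and how much remains for every transform. For a spectral density $f$, we measure it by

$$\Delta(U,f)=\frac1T\sum_{j\ne l}|\operatorname{Cov}(Y_j^*,Y_l^*)|.\tag{2}$$

The usual way to reduce such dependence is to taper the data and omit frequencies between the bins (Hurvich and Chen, 2000; Hurvich et al., 2002; Faÿ, 2010). Lahiri (2003) characterized the asymptotic independence of tapered Fourier transforms. In signal processing, the residual correlation of particular transforms has been studied since Pearl (1973). Recently, Fasino et al. (2026) proved a negative result on Toeplitz approximation for orthogonal Cauchy-like transforms. These works analyse a given transform or family of transforms. We are not aware of an earlier result on how many components every transform must give up to reach a prescribed order of decorrelation.

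This paper gives lower bounds for all transforms, together with explicit transforms that attain them. For smooth spectral densities, the optimal order of (2) is a staircase in the retained proportion $mT/k$. It is $k^{-1}$ when all components are kept, and $k^{-4}$ once a small fixed proportion is discarded. It falls to $k^{-8},k^{-12},\dots$ below the proportions $m/(m+1),\,m/(m+2),\dots$.

## 2 Main result

For an even $2\pi$-periodic function $g$ with coefficients $\sigma_h=(2\pi)^{-1}\int_{-\pi}^{\pi}g(x)\cos(hx)\,dx$, let $\Sigma(g)=[\sigma_{t-t'}]_{t,t'=1}^k$. Thus $y$ has covariance matrix $\Sigma(f)$.

Write $\alpha=a+b$ with $a$ an integer and $0<b\le1$. Let $\|g\|_\alpha$ be the sum of the supremum norms of $g,\dots,g^{(a)}$ and the $b$-Hölder constant of $g^{(a)}$. For fixed $0<\epsilon<M<L$, the class $\mathcal F_\alpha$ consists of the spectral densities with

$$\|f\|_\alpha\le L,\tag{A1}$$

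$$\epsilon\le f\le M.\tag{A2}$$

We study

$$\Delta^*=\inf_U\sup_{f\in\mathcal F_\alpha}\Delta(U,f).$$

Fix integers $m,p\ge1$ and put

$$q=m+p-1,\qquad r=k-qT.$$

All statements hold for sufficiently large $k$. The constants in $\lesssim$ and $\asymp$ depend only on $m,p,\alpha,\epsilon,M,L$ and on $\delta_0$ below.

**The steps.** *Let $\alpha>0$ and $\delta_0>0$. If $q+\delta_0\le k/T\le q+1-\delta_0$, then*

$$\Delta^*\asymp k^{-2\min(\alpha,2p)}.\tag{3}$$

*The upper bound is attained by a matrix $U$ with orthonormal columns, for which it holds for every row sum $\sum_{l\ne j}|\operatorname{Cov}(Y_j^*,Y_l^*)|$. Moreover, $U_j^\top\Sigma(f)U_j=f(\pi j/T)I+o(1)$, uniformly in $j$ and $f\in\mathcal F_\alpha$.*

By the last property, $Y_j^*$ is distributed as $\log f(\pi j/T)+\log(\chi_m^2/m)+o(1)$, as it is for the DCT.

**The first transition.** *Let $p=1$ and $0\le r\le T/2$, so that $r$ components are discarded. Then*

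$$\Delta^*\asymp\begin{cases}k^{-2\alpha},&\alpha<1/2,\\ k^{-1}\log[k/(r+1)],&\alpha=1/2,\\ k^{-1}(r+1)^{1-2\min(\alpha,2)},&\alpha>1/2.\end{cases}\tag{4}$$

**The later transitions.** *Let $p\ge2$, $\alpha\ge4p+4$ and $|r|\le T/2$. With $\rho=\max(|r|,k^{1-1/p})$,*

$$\Delta^*\asymp\begin{cases}k^{-4p}(k/\rho)^3,&r\ge0,\\ k^{-4(p-1)}(\rho/k)^{4p-3},&r<0.\end{cases}\tag{5}$$

*In particular, $\Delta^*\asymp k^{-4p+3/p}$ throughout the window $|r|\le k^{1-1/p}$.*

## 3 Derivation of the smallest covariance

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. In all three statements $T\asymp k$.

### 3.1 Reduction to a matrix problem

Let $\Omega_{jl}=U_j^\top\Sigma(f)U_l$. By (A2), the eigenvalues of $\Omega_{jj}$ lie in $[\epsilon,M]$. We first show that

$$\operatorname{Cov}(Y_j^*,Y_l^*)\asymp\|\Omega_{jl}\|_F^2.\tag{6}$$

Frullani's formula $\log x=\int_0^\infty(e^{-u/2}-e^{-ux/2})\,du/u$ and the Laplace transform of a Gaussian quadratic form give

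$$\operatorname{Cov}(Y_j^*,Y_l^*)=\int_0^\infty\!\!\int_0^\infty\frac{\det(I-K_{uv})^{-1/2}-1}{[\det(I+u\Omega_{jj})\det(I+v\Omega_{ll})]^{1/2}}\,\frac{du\,dv}{uv},$$

where

$$K_{uv}=uv\,(I+u\Omega_{jj})^{-1/2}\Omega_{jl}(I+v\Omega_{ll})^{-1}\Omega_{lj}(I+u\Omega_{jj})^{-1/2}.$$

The eigenvalues of $K_{uv}$ lie in $[0,1)$, and

$$\frac{uv\|\Omega_{jl}\|_F^2}{(1+uM)(1+vM)}\le\operatorname{tr}K_{uv}\le\frac{uv\|\Omega_{jl}\|_F^2}{(1+u\epsilon)(1+v\epsilon)}.$$

The numerator of the integrand is at least $\operatorname{tr}K_{uv}/2$, which gives the lower bound in (6). If $\|\Omega_{jl}\|_F\le\epsilon/2$, the numerator is at most $(1-\operatorname{tr}K_{uv})^{-1/2}-1\le\operatorname{tr}K_{uv}$, which gives the upper bound. Otherwise the upper bound holds because the variances of the $Y_j^*$ are bounded.

For a given $U$, define

$$\Phi(g)=\sum_{j\ne l}\|U_j^\top\Sigma(g)U_l\|_F^2,\qquad \Phi^*=\sup_{f\in\mathcal F_\alpha}\Phi(f),\qquad \Phi_{h,n}=\sum_{i=0}^n\Phi(\cos ihx).$$

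By (6), $\Delta(U,f)\asymp\Phi(f)/k$. The map $\Phi^{1/2}$ is a seminorm. For a small $c>0$, the class $\mathcal F_\alpha$ contains $(\epsilon+M)/2+cg$ whenever $\|g\|_\alpha\le1$. Hence, for fixed $n$,

$$\Phi(g)\lesssim\|g\|_\alpha^2\,\Phi^*,\qquad \Phi_{h,n}\lesssim h^{2\alpha}\Phi^*.\tag{7}$$

### 3.2 An uncertainty relation

Regard vectors in $\mathbb R^k$ as sequences on $\mathbb Z$ supported in $\{1,\dots,k\}$. For an integer $1\le h\le k$, let

$$Xw(t)=\frac{w(t+h)+w(t-h)}2,\qquad \nabla w(t)=\frac{w(t+h)-w(t-h)}2,$$

and $Bw(t)=(2t/h)\nabla w(t)+Xw(t)$. The operator $X$ is the convolution with symbol $\cos hx$, and $B$ is antisymmetric. For finitely supported $w$,

$$-\langle Bw,Xw\rangle=-\sum_t\frac{t}{2h}[w(t+h)^2-w(t-h)^2]-\|Xw\|^2=\|w\|^2-\|Xw\|^2=\|\nabla w\|^2.$$

This is an instance of the positive commutator method (Putnam, 1967).

Let $P$ project onto a finite-dimensional space of such sequences. If $w$ in this space is an eigenvector of $PXP$, then $\langle Bw,w\rangle=0$ yields

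$$\|\nabla w\|^2=-\langle Bw,(I-P)Xw\rangle.\tag{8}$$

On sequences supported in an interval of $\ell$ integers, the form $\|\nabla w\|^2$ has at most $2\eta\ell$ eigenvalues in $[0,\eta^2]$. Indeed, it splits over the residue classes modulo $2h$. On a class with $\ell'$ points, its eigenvalues are $\sin^2[\pi\nu/(2\ell'+2)]\ge(\nu/2\ell')^2$ for $\nu=1,\dots,\ell'$. We draw three consequences.

First, suppose that the range of $P$ is supported in $[-k,2k]$ and has dimension $\gtrsim k$. Sum (8) over an orthonormal eigenbasis. The left side is $\gtrsim k$ by the eigenvalue count, and $\|BP\|\lesssim k/h$. Thus

$$\|(I-P)XP\|_1\gtrsim h.\tag{9}$$

Second, let $u_j$ be the first column of $U_j$, and let $\tau_j=\|\nabla u_j\|\le1$. Then

$$\#\{j:\tau_j\le\eta\}\le8\eta k+\Phi(1).\tag{10}$$

To see this, consider the eigenvalues of the form on $\mathbb R^k$ that lie in $[0,4\eta^2]$. Their eigenspaces have total dimension $N\le4\eta k$ and carry at least $3/4$ of the squared norm of each $u_j$ counted in (10). The total that they carry is at most the sum of the $N$ largest eigenvalues of the Gram matrix of these $u_j$. This sum is at most $N+\sqrt{N\Phi(1)}\le[3N+\Phi(1)]/2$, and (10) follows.

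Third, a bin can be enlarged at a controlled cost. Fix $s\ge1$ and suppose that $(s+1)h\le k$ and $\tau_j\ge h/k$. Then there is a matrix with $m+s$ orthonormal columns of the form

$$W_j=\sum_{i=0}^sX^iU_j\Gamma_{ji},\qquad\|\Gamma_{ji}\|\lesssim\left(\frac{k}{h\tau_j}\right)^s.\tag{11}$$

We start from $U_j$ and append one column at a time, as in the Lanczos method. Let $P$ project onto the current columns. Its range contains $u_j$, and therefore a unit eigenvector $w$ of $PXP$ with $\|\nabla w\|\gtrsim\tau_j$. Call its eigenvalue $\mu$. We have

$$\|Bw\|\lesssim(k/h)\|\nabla w\|+1\lesssim(k/h)\|\nabla w\|.$$

By (8), the vector $(I-P)Xw=(X-\mu)w$ has norm $\gtrsim h\tau_j/k$. We normalize and append it. After $s$ steps we obtain (11). For $s=0$ we set $W_j=U_j$, with no condition on $\tau_j$.

Since $\cos^n hx$ is a fixed linear combination of $\cos ihx$ with $i\le n$, (11) implies

$$\sum_{j\ne l}(\tau_j\tau_l)^{2s}\|W_j^\top X^iW_l\|_F^2\lesssim(k/h)^{4s}\,\Phi_{h,2s+i},\qquad i=0,1,2.\tag{12}$$

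The sum runs over the bins for which $W_j$ is defined. For a set $\mathcal J$ of such bins, $W_{\mathcal J}$ denotes the matrix with blocks $W_j$, $j\in\mathcal J$.

### 3.3 Lower bounds

**Too many bins.** Let $s\ge1$ be fixed and $0<\delta\le1$. Suppose that $(m+s)T\ge(1+\delta)k$ and $h\le\eta k$, where $\eta=\delta/[64(m+s)]$. We claim that, uniformly in $\delta$ and $h$,

$$\Phi_{h,2s}\gtrsim\delta k\,(\delta h/k)^{4s}.\tag{13}$$

The argument is a dimension count in the spirit of Welch (1974). We may assume $\Phi(1)\le8\eta k$, since (13) is immediate otherwise. Let $\mathcal J=\{j:\tau_j>\eta\}$. By (10), $W_{\mathcal J}$ has at least $(1+3\delta/4)k$ columns. They lie in a space of dimension $k+2sh\le(1+\delta/4)k$. Their Gram matrix therefore has at least $\delta k/2$ zero eigenvalues, so $\|W_{\mathcal J}^\top W_{\mathcal J}-I\|_F^2\ge\delta k/2$. Now (12) gives (13).

**Few spare dimensions.** Let $\max(r,h)\le\rho\le c_0k$, with $c_0>0$ a small constant. If $p\ge2$, assume also that $h=1$ and $\rho\ge k^{1-1/p}$. We claim that

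$$\Phi_{h,2p}\gtrsim k^{-4(p-1)}h^4\rho^{-3}.\tag{14}$$

Let $\gamma$ be the ratio of the left side to the right side. We may assume $\gamma\le1$, so that $\Phi(1)\le h$. Use (11) with $s=p-1$, and put $\kappa_j=\tau_j^{-(p-1)}$.

We define two sets of bins, $\mathcal B\subset\mathcal A$. For $p=1$, both contain all bins. For $p\ge2$, let

$$\mathcal A=\{j:\tau_j>\rho/k\},\qquad\mathcal B=\{j:\tau_j>1/(64q)\}.$$

By (10), $\mathcal A$ omits $\mathcal O(\rho)$ bins and $|\mathcal B|\ge T/2$. On $\mathcal B$ we have $\kappa_j\lesssim1$. On $\mathcal A$ we have $\kappa_j\le\rho/h$, which for $p\ge2$ follows from $(k/\rho)^{p-1}\le\rho$.

Define the residuals $R_j=XW_j-W_j(W_j^\top XW_j)$. Then $W_j^\top R_j=0$, and (12) gives

$$\sum_{j\ne l\in\mathcal A}\frac{\|W_j^\top W_l\|_F^2+\|W_j^\top R_l\|_F^2+\|R_j^\top R_l\|_F^2}{\kappa_j^2\kappa_l^2}\lesssim\frac{\gamma h^4}{\rho^3}.\tag{15}$$

All columns lie in the space $\mathcal H$ of sequences supported in $[1-ph,k+ph]$. The matrix $W_{\mathcal A}$ has at least $k-\mathcal O(\rho)$ columns, and $\|W_{\mathcal A}^\top W_{\mathcal A}-I\|_F^2\lesssim\rho$ by (15). Let $\Pi$ be the spectral projection of $W_{\mathcal A}W_{\mathcal A}^\top$ on $\mathcal H$ for the eigenvalues below $1/2$. It follows that $\Pi$ has rank $N\lesssim\rho$.

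Write $R=R_{\mathcal B}$. On $\mathcal H$ we have $I-\Pi\le2W_{\mathcal A}W_{\mathcal A}^\top$. Hence each singular value of $(I-\Pi)R$ is at most $\sqrt2$ times the corresponding one of $W_{\mathcal A}^\top R$. In particular, (15) gives $\|(I-\Pi)R\|_F^2\lesssim\gamma h^2/\rho$.

Let $D$ be the block diagonal part of $R^\top R$, and let $\Pi'$ project onto the row space of $\Pi R$. Then

$$\operatorname{tr}D=\|R\Pi'\|_F^2+\|R(I-\Pi')\|_F^2\le\operatorname{tr}(\Pi'D)+\sqrt N\,\|R^\top R-D\|_F+\|(I-\Pi)R\|_F^2.$$

The term $\operatorname{tr}(\Pi'D)$ is at most the sum of the $N$ largest eigenvalues of $D$, which belong to at most $N$ blocks. Remove these bins from $\mathcal B$ and call the remaining set $\mathcal J$. For small $c_0$ we have $|\mathcal J|\ge T/4$, and (15) yields

$$\|R_{\mathcal J}\|_F^2\lesssim\gamma^{1/2}h^2/\rho.\tag{16}$$

Now let $P$ project onto the columns of $W_{\mathcal J}$. By (15), their Gram matrix has $\mathcal O(\gamma h)$ eigenvalues below $1/2$. Thus $\operatorname{rank}P\ge q|\mathcal J|-\mathcal O(h)\gtrsim k$. Moreover, $P=W_{\mathcal J}\Gamma+P_0$, where $\|\Gamma\|\le\sqrt2$ and $P_0$ is a projection of rank $\mathcal O(\gamma h)$. Since $(I-P)XW_{\mathcal J}=(I-P)R_{\mathcal J}$, (9) gives

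$$h\lesssim\|(I-P)R_{\mathcal J}\|_1+\gamma h.\tag{17}$$

If $p=1$, the range of $P$ has codimension $\mathcal O(\rho)$ in $\mathcal H$. So $(I-P)R_{\mathcal J}$ has rank $\mathcal O(\rho)$, and by (16) its trace norm is $\lesssim\gamma^{1/4}h$.

If $p\ge2$, we apply (10) on dyadic levels to obtain

$$\sum_{j\in\mathcal A}\kappa_j^2\lesssim\sum_{i\ge0}2^i\rho\,(2^i\rho/k)^{-2(p-1)}\lesssim\rho\,(k/\rho)^{2(p-1)}\le\rho^3.$$

Then (15), (16) and the Cauchy–Schwarz inequality give

$$\|R_{\mathcal J}\|_1\le\|\Pi R_{\mathcal J}\|_1+\|(I-\Pi)R\|_1\lesssim\sqrt N\,\|R_{\mathcal J}\|_F+\sum_{j\in\mathcal A}\|W_j^\top R\|_F\lesssim\gamma^{1/4}+\gamma^{1/2}.$$

In both cases (17) forces $\gamma\gtrsim1$, which is (14).

**Lower bound in (3).** If $k/T\le q+1-\delta_0$, then (13) applies with $s=p$ and a constant $\delta$. By (7), the choice $h=1$ gives $\Phi^*\gtrsim k^{1-4p}$, and $h=\lfloor\eta k\rfloor$ gives $\Phi^*\gtrsim k^{1-2\alpha}$.

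**Lower bound in (4).** The bounds just proved also apply here. They settle the cases $\alpha<1/2$ and $r+1>c_0k$. Otherwise, (14) with $\rho=\max(r,h)$ gives

$$\Phi_{h,2}\gtrsim h^4/(r+h)^3\qquad\text{for }h\le c_0k.$$

Use (7) with $h=1$ if $\alpha\ge2$, and with $h=r+1$ if $1/2<\alpha<2$.

For $\alpha=1/2$, let $h$ run over the powers of two in $(r,c_0k]$. For $i=0,1,2$, the functions $\sum_h\pm h^{-1/2}\cos ihx$ have bounded $\|\cdot\|_{1/2}$ norm. Averaging (7) over the signs gives

$$\Phi^*\gtrsim\sum_h h^{-1}\Phi_{h,2}\gtrsim\log[k/(r+1)]-\mathcal O(1).$$

Together with $\Phi^*\gtrsim k^{1-2\alpha}=1$, this is the required bound.

**Lower bound in (5).** If $\rho>c_0k$, both sides of (5) follow from (3), applied with $p$ or $p-1$. Let $\rho\le c_0k$. For $r\ge-k^{1-1/p}$, use (14) with $h=1$. For $r<-k^{1-1/p}$, use (13) with $h=1$, $s=p-1$ and $\delta=|r|/k$.

### 3.4 Construction of the transforms

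The matrix $A=\Sigma(\cos x)$ has eigenvalues $x_\nu=\cos\theta_\nu$ and orthonormal eigenvectors

$$\xi_\nu(t)=\sqrt{\frac2{k+1}}\,\sin t\theta_\nu,\qquad\theta_\nu=\frac{\pi\nu}{k+1},\quad\nu=1,\dots,k.$$

Put $a_\nu=\xi_\nu(1)>0$. A *group of order $p$ with $n$ bins* is a set $G$ of $nq+1$ successive indices of the same parity. Let $I_G$ be the interval spanned by the $x_\nu$ with $\nu\in G$, and set

$$b_G=\max_{x\in I_G}\sqrt{1-x^2},\qquad d_G=b_G/k.$$

Neighbouring nodes of a group are at distance $\lesssim d_G$.

The secular equation $\sum_{\nu\in G}a_\nu^2/(x_\nu-\mu)=0$, familiar from Golub (1973), has exactly one root between each pair of neighbouring nodes. Split these $nq$ roots into $n$ runs of $q$ successive roots. Let $Q_j$ be the monic polynomial whose zeros form run $j$. The columns of $U_j$ are an orthonormal basis of the $m$-dimensional space

$$V_j=\left\{\sum_{\nu\in G}\frac{a_\nu\varphi(x_\nu)}{Q_j(x_\nu)}\,\xi_\nu:\ \varphi\text{ a polynomial with }\deg\varphi<m\right\}.$$

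If $Q$ has simple zeros, all among the roots, partial fractions give

$$\sum_{\nu\in G}a_\nu^2\,\frac{\varphi(x_\nu)}{Q(x_\nu)}=0\qquad\text{whenever }\deg\varphi<\deg Q.\tag{18}$$

Thus the spaces $V_j$ are mutually orthogonal. So are the unit vectors $w_\mu$ proportional to $\sum_{\nu\in G}a_\nu(x_\nu-\mu)^{-1}\xi_\nu$, as $\mu$ runs over the roots.

Let $S_j$ be a product of $p$ of the linear factors of $Q_j$. For a unit vector $v\in V_j$ we claim that

$$\|S_j(A)v\|\lesssim\sqrt n\,d_G^{\,p}.\tag{19}$$

A node $x_\nu$ next to a root $\mu$ satisfies $|x_\nu-\mu|\lesssim\sin(\theta_\nu)/k$, so $a_\nu/|x_\nu-\mu|\gtrsim\sqrt k$. Since $\sum_{\nu\in G}a_\nu^2\lesssim nb_G^2/k$, it follows that $\|(A-\mu)w_\mu\|\lesssim\sqrt n\,d_G$.

Write $S_j(x)=(x-\mu_0)\tilde S(x)$. Then $\deg(\varphi\tilde S)<q$, and partial fractions give

$$v=\sum_\mu c_\mu w_\mu,\qquad\tilde S(A)v=\sum_\mu c_\mu\tilde S(\mu)w_\mu,\qquad\sum_\mu c_\mu^2=1,$$

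where $\mu$ runs over run $j$. There $|\tilde S(\mu)|\lesssim d_G^{\,p-1}$ and $|\mu-\mu_0|\lesssim d_G$. This proves (19).

Let $v\in V_j$ and $v'\in V_l$ be unit vectors from different bins of $G$. Let $F,Z$ be polynomials, and let $e_1$ be the first coordinate vector. Then

$$|v^\top F(A)v'|\lesssim n\,d_G^{\,2p}\sup_{I_G}|F^{(2p)}|,\tag{20}$$

$$|v^\top Z(A)e_1|\lesssim n\,k^{-1/2}b_G\,d_G^{\,p}\sup_{I_G}|Z^{(p)}|.\tag{21}$$

For (20), interpolate $F$ at the zeros of $S_jS_l$. The interpolant contributes zero by (18), because $(2p-1)+(2m-2)<2q$. On $I_G$ the remainder is at most $|S_jS_l|\sup_{I_G}|F^{(2p)}|$, so (19) applies. For (21), interpolate $Z$ at the zeros of $S_j$ and use $(p-1)+(m-1)<q$ in the same way.

We combine disjoint groups into a transform $U$. Its columns are orthonormal, and $F(A)$ does not couple different groups.

Finally, let $g(x)=F(\cos x)$ be a cosine polynomial of degree less than $k$, with coefficients $\sigma_h$. Expanding $F(A)$ in the basis $\xi_\nu$ gives $F(A)_{tt'}=\sigma_{t-t'}-\sigma_{t+t'}-\sigma_{2k+2-t-t'}$. Hence

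$$\Sigma(g)=F(A)+H+JHJ,\qquad H=[\sigma_{t+t'}]_{t,t'=1}^k,\tag{22}$$

where $J$ reverses time. The indices of a group have one parity, so every column $v$ of $U$ satisfies $Jv=\pm v$. The estimates for $H$ below therefore also hold for $JHJ$.

### 3.5 Upper bounds

We use three standard facts (DeVore and Lorentz, 1993).

- For $0<\beta\le2p$ and $h\ge1$, an even $f$ has an approximation $g$ by a cosine polynomial of degree less than $h$, with $\|f-g\|_\infty\lesssim h^{-\beta}\|f\|_\beta$ and $\|g\|_{2p}\lesssim h^{2p-\beta}\|f\|_\beta$ (de la Vallée Poussin means).
- A trigonometric polynomial $\psi$ of degree $h$ satisfies $\int\psi'^2\le h^2\int\psi^2$ and $\sup\psi^2\lesssim h\int\psi^2$.
- A polynomial $F$ of degree $h$ satisfies $\sup|F'|\le h^2\sup|F|$ on $[-1,1]$ (Markov's inequality).

**Upper bound in (3).** Take $n=\lceil2/\delta_0\rceil$. In each parity class, place $\lceil T/(2n)\rceil$ groups of order $p$ with $n$ bins. They use at most $(q+\delta_0/2)T/2+\mathcal O(1)\le(k-1)/2$ indices, so they fit. Space them evenly, drop the $\mathcal O(1)$ surplus bins, and order the bins by frequency. The group of bin $j$ then has angles $\pi j/T+\mathcal O(1/k)$. As $n$ is bounded, $\sqrt{1-x^2}\asymp b_G$ on $I_G$.

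We show that, for $g$ as in (22) and a unit vector $v\in V_j$,

$$\sum_{l\ne j}\|U_l^\top\Sigma(g)v\|^2\lesssim k^{-4p}\|g\|_{2p}^2.\tag{23}$$

Only the $n-1$ other bins of the group contribute to the term $F(A)$. By (20), it suffices to check that

$$\sin^{2p}\theta\,|F^{(2p)}(\cos\theta)|\lesssim\|g\|_{2p}.$$

The chain rule bounds the left side by a multiple of $\sum_{i=1}^{2p}\sin^{i-2p}\theta\,|g^{(i)}(\theta)|$. For $\theta\le\pi/2$, subtract from $g$ the polynomial in $\cos\theta$ of degree less than $p$ that matches its derivatives of order less than $2p$ at zero. This leaves $F^{(2p)}$ unchanged and makes $|g^{(i)}(\theta)|\lesssim\theta^{2p-i}\|g\|_{2p}$, as required. The case $\theta\ge\pi/2$ is symmetric.

For the term $H$, let $z$ be a unit vector supported in $\{1,\dots,h\}$, where $h\le k$. Then $z=Z(A)e_1$ with $Z=\sum_tz_tC_t$ and $C_t(\cos\theta)=\sin t\theta/\sin\theta$. The function

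$$\psi(\theta)=\sin^{p+1}\theta\;Z^{(p)}(\cos\theta)$$

is a trigonometric polynomial of degree at most $h$. The $C_t^{(p)}$ are multiples of Gegenbauer polynomials, orthogonal for the weight $(1-x^2)^{p+1/2}$, so

$$\int_0^\pi\psi^2=\frac\pi2\sum_tz_t^2\prod_{i=1}^p(t^2-i^2)\lesssim h^{2p}.$$

Hence $\sup\psi^2\lesssim h^{2p+1}$. The angular intervals of the groups have length $\gtrsim1/k$ and cover each point at most twice. Writing $\sup_G$ for the supremum over such an interval, we get

$$\sum_G\sup_G\psi^2\lesssim k\int\psi^2+\int|\psi\psi'|\lesssim kh^{2p}.$$

By (21), $|v^\top z|\lesssim k^{-p-1/2}\sup_G|\psi|$. Consequently,

$$|v^\top z|\lesssim(h/k)^{p+1/2},\qquad\|U^\top z\|\lesssim(h/k)^p.\tag{24}$$

Taking differences of successive approximations, write $g=\sum_hg_h$. Here $h$ runs over $k$ and the powers of two below $k$, with $\deg g_h\le h$ and $\|g_h\|_\infty\lesssim h^{-2p}\|g\|_{2p}$. The Hankel matrix of $g_h$ involves only the first $h$ coordinates and has norm at most $\|g_h\|_\infty$. By (24),

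$$\|U^\top Hv\|\lesssim\sum_h(h/k)^{2p+1/2}h^{-2p}\|g\|_{2p}\lesssim k^{-2p}\|g\|_{2p}.$$

This proves (23).

For $f\in\mathcal F_\alpha$ and $\beta=\min(\alpha,2p)$, apply (23) to an approximation $g$ with $\|g\|_{2p}\lesssim k^{2p-\beta}$ and $\|\Sigma(f-g)\|\le\|f-g\|_\infty\lesssim k^{-\beta}$. By (6), every row sum is $\lesssim k^{-2\beta}$.

It remains to identify the diagonal blocks. By (21) with $Z=1$ and by symmetry, $v(1)=v(k)=0$. So for $h=1$ we have $Xv=Av$, and $\|(X-\cos(\pi j/T))v\|\lesssim1/k$. The squared Fourier transform of $v$ thus concentrates at $\pm\pi j/T$. Since $\mathcal F_\alpha$ is equicontinuous, $v^\top\Sigma(f)v=f(\pi j/T)+o(1)$ uniformly.

**Upper bound in (5).** As noted above, we may assume $\lambda=\rho/k\le c_0$. We place $T_1=\lceil T/2\rceil$ bins in each parity class and drop one bin if $T$ is odd.

If $r\ge k^{1-1/p}$, distribute the $T_1$ bins evenly over $\lfloor r/4\rfloor$ groups of order $p$. This uses at most $qT_1+r/4\le(k-1)/2$ indices.

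If $r<k^{1-1/p}$, begin at the lowest frequencies with $\lceil\rho\rceil$ groups of order $p-1$ having three bins each. Each uses $3q-2$ indices and has $b_G\lesssim\lambda$. Distribute the other bins evenly over $\lceil\rho\rceil$ groups of order $p$. This uses $qT_1-\lceil\rho\rceil\le(k-1)/2$ indices.

In both cases there are $\mathcal O(\lambda k)$ groups, and those of order $p$ have $n\lesssim1/\lambda$ bins. Let $g$ be the Fourier sum of $f$ of degree $k-1$, so that $\Sigma(g)=\Sigma(f)$. Since $\alpha\ge4p+4$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{h\ge1}h^{4p+3}|\sigma_h|\lesssim1$. Markov's inequality gives $|F^{(i)}|\lesssim1$ for $i\le2p$, and $|C_t^{(i)}|\le t^{2i+1}$.

By (20), a group of order $p'$ contributes $\lesssim n^4d_G^{\,4p'}$ to $\Phi(f)$ through $F(A)$. The total is at most a multiple of

$$k^{1-4p}\lambda^{-3}+\lambda k\,(\lambda/k)^{4(p-1)}.\tag{25}$$

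By (21) with $Z=C_t$, row $t$ of $U$ has squared norm $\lesssim\zeta t^{4p+2}$, where

$$\zeta=\lambda^{-2}k^{-2p}+\lambda^3(\lambda/k)^{2(p-1)}.$$

In both displays, the second term occurs only if $r<k^{1-1/p}$. It follows that

$$\|U^\top HU\|_F\lesssim\zeta\sum_{t,t'}|\sigma_{t+t'}|(tt')^{2p+1}\lesssim\zeta.$$

Since $1/k\le\lambda\le1$, $\zeta^2$ is bounded by a multiple of (25). When the second term of (25) is present, it dominates the first, because $\lambda\ge k^{-1/p}$. Dividing by $k$ gives (5).

**Upper bound in (4).** Here we use the folding window of Princen and Bradley (1986) and Coifman and Meyer (1991). Put $K=mT=k-r$. For $1\le t\le r$, let

$$w(t)=\sin\frac{\pi t}{2r+2},\qquad w(K+t)=\cos\frac{\pi t}{2r+2}.$$

Let $w=1$ on $\{r+1,\dots,K\}$ and $w=0$ outside $\{1,\dots,k\}$. Then $\sum_\nu w(t+\nu K)^2=1$ for every $t$.

The folded data $z_t=\sum_\nu w(t+\nu K)y_{t+\nu K}$, for $t=1,\dots,K$, satisfy

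$$\operatorname{Cov}(z_t,z_{t'})=\sum_{\substack{|h|<k\\ h\equiv t'-t\ (\mathrm{mod}\,K)}}\sigma_h[1-e(t,h)],$$

where

$$e(t,h)=\frac12\sum_\nu[w(t+\nu K+h)-w(t+\nu K)]^2.$$

We have $e(t,h)\lesssim\min[1,|h|/(r+1)]^2$, and $e(t,h)\ne0$ for only $\mathcal O(r+|h|)$ values of $t$. Without these terms, the covariance matrix is a symmetric circulant.

Let $U$ be the folding followed by the real discrete Fourier transform, which diagonalizes this circulant. Each residue class contains boundedly many lags $|h|<k$, so

$$\Phi(f)\lesssim\sum_{h=1}^{k-1}\frac{h^4\sigma_h^2}{(r+h)^3}.$$

On $\mathcal F_\alpha$ we have $\sum_{h\ge\ell}\sigma_h^2\lesssim\ell^{-2\alpha}$, and also $\sum_hh^4\sigma_h^2\lesssim1$ if $\alpha\ge2$. Summing over dyadic ranges of $h$ gives (4). This completes the derivation of (3)–(5).

## 4 Application

We first apply the bounds to the DCT I, taking $k=mT$. Index time by $t,t'\in\{0,\dots,k-1\}$. Let $\tilde\sigma$ be the $(2k-2)$-periodic extension of $(\sigma_h)_{|h|<k}$. Put $c_t=2^{-1/2}$ at the two endpoints and $c_t=1$ elsewhere.

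By the circulant embedding used in Klockmann and Krivobokova (2024), the DCT I diagonalizes the matrix $[c_tc_{t'}(\tilde\sigma_{t-t'}+\tilde\sigma_{t+t'})]$. This matrix agrees with $\Sigma(f)$ at the four corners. Its other entries differ from those of $\Sigma(f)$ by at most $|\tilde\sigma_{t+t'}|$. Hence $\Phi(f)\lesssim\sum_{h=1}^{k-1}h\sigma_h^2$, which matches (4) at $r=0$. The DCT I therefore attains the order of $\Delta^*$ for every $\alpha$ when no component is discarded.

There is also a consequence for single covariances. Let $k=mT$ and $f_0=(\epsilon+M)/2$, and let $c>0$ be small. Apply (14) with $p=h=\rho=1$. For every transform, one of the densities $f_0$, $f_0+c\cos x$ and $f_0+c\cos2x$ gives

$$\max_{j\ne l}\operatorname{Cov}(Y_j^*,Y_l^*)\gtrsim k^{-2}.$$

At $\alpha=1$, the order $\log(k)^2k^{-2\alpha}$ of Klockmann and Krivobokova (2023) can thus be improved by at most its logarithmic factor. Neither more smoothness nor another transform with $k$ components achieves more.

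Regression and cepstral estimators involve weighted sums $\sum_jw_jY_j^*$. For the transform attaining (3), the bound on the row sums gives, for all weights,

$$\Big|\operatorname{Var}\Big(\sum_jw_jY_j^*\Big)-\sum_jw_j^2\operatorname{Var}(Y_j^*)\Big|\lesssim k^{-2\min(\alpha,2p)}\sum_jw_j^2.$$

For $w_j=T^{-1/2}$ and any transform, the left side equals $\Delta(U,f)$, since the covariances are nonnegative by (6). So in the range of (3), this is the optimal order for the error made by treating the bins as uncorrelated. Table 1 lists the first orders of $\Delta^*$.

**Table 1.** Order of $\Delta^*$ for $m=1$ and $\alpha\ge16$, with the ratio $T/k$ fixed.

| $T/k$ | $1$ | $(\frac12,1)$ | $\frac12$ | $(\frac13,\frac12)$ | $\frac13$ | $(\frac14,\frac13)$ |
|---|---|---|---|---|---|---|
| $\Delta^*$ | $k^{-1}$ | $k^{-4}$ | $k^{-13/2}$ | $k^{-8}$ | $k^{-11}$ | $k^{-12}$ |

## 5 Discussion

The staircase has a geometric explanation. If the bins are decorrelated beyond the order $k^{-4p}$, most of them generate nearly orthogonal spaces of dimension $m+p$. Only about $k/(m+p)$ such spaces fit into the sample. This obstruction already appears for moving averages of order $2p$.

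The exponent $4p-3/p$ at the later thresholds comes from the ends of the frequency band. There a smooth even spectral density is flat, so bins can be packed more densely at little cost. The dimensions saved then reduce the covariance in the rest of the band.

Our results concern fixed $m$ and transforms chosen without reference to the data. They do not cover data-driven prewhitening, or decorrelation with an estimated covariance matrix. The condition $\alpha\ge4p+4$ in (5) has not been optimized, and we do not determine the later transitions for smaller $\alpha$. We also do not determine the minimax order of the largest single covariance in general.
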